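# When the Discrepancy Is Lifted: A Sharp Lower Bound for Bifidelity Physics-Informed Kriging

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine how closely bifidelity physics-informed Kriging (BiPhIK) can approach its high-fidelity counterpart (PhIK) when the simulators satisfy a CoKriging model. The low-fidelity field is Gaussian, with covariance eigenvalues asymptotically proportional to $j^{-a}$, and the high-fidelity field is a bounded linear image of it plus an independent discrepancy. We fix the observation locations, run $n$ of $M$ samples at high fidelity, and let $n\to\infty$ with $n/M\to0$. For $a>2$ and $\log M=o(n)$, we construct one model on which **every** rule that selects runs from the low-fidelity data has mean squared error asymptotically at least $a^2/(4(a-1))$ times that of PhIK. The discrepancy in this model can be arbitrarily small. The constant is sharp: if $\log M$ is at most a small power of $n$, the usual pivoted Cholesky rule does no worse on any model in the class. Its lifted ensemble multiplies the discrepancy covariance by exactly $a-1$ in the limit. A ridge penalty computed from low-fidelity data removes this bias.

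## 1 Introduction

Gaussian process regression, or Kriging, reconstructs a field from sparse observations by using a prior mean and covariance. Physics-informed Kriging (PhIK) [1] estimates both from simulations of a stochastic physical model. Since accurate simulations are expensive, it is natural to involve a cheaper model. CoKriging [2] does so by treating the accurate model as a multiple of the cheap one plus an independent discrepancy. The bifidelity method [3, 4] expands each cheap simulation in a few selected ones, and applies the same coefficients to the corresponding accurate simulations. This step is called lifting.

Yang, Zhu and Li [5] introduced BiPhIK, which applies PhIK to the lifted ensemble. Their Theorems 2.1 and 2.2 bound the changes in posterior mean and variance by pathwise lifting errors, with constants that involve inverse covariance matrices. They also remark that the statistics may be accurate when the paths are not. Hampton et al. [6] bound the pathwise error when the high-fidelity data are a linear image of the low-fidelity data plus a remainder. Cutforth et al. [7] show that lifting can fail when the two models choose solution branches independently. These results leave open whether more high-fidelity runs, or better chosen ones, make BiPhIK agree with PhIK.

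The closest quantitative results concern minimum-norm interpolation of noisy data. Bartlett et al. [8] bound its variance for independently drawn inputs. For eigenvalues $j^{-a}$, Mallinar et al. [9] obtain the noise amplification factor $a-1$ from a deterministic risk formula, and find divergence for sufficiently fast decay. Cheng and Montanari [10] justify formulas of this type. Thus the number $a-1$ is known for independent inputs. The bifidelity method, however, selects its inputs after inspecting a large pool, and selection has been proposed as a way to reduce the error of such interpolation [11].

In this work, we prove that for Gaussian low-fidelity fields with this spectrum, no selection from a subexponential pool reduces the factor asymptotically. We also prove that pivoted Cholesky attains it for a range of pool sizes that includes all polynomial ones. For $a>2$, this gives the exact asymptotic worst-case loss of BiPhIK under the best selection rule, within the CoKriging model.

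## 2 Methodology

We first review PhIK and the bifidelity approximation. We then specify the model and state the error estimates.

### 2.1 PhIK

Let $(u_L^m,u_H^m)$, $m=1,\dots,M$, be independent copies of a pair $(u_L,u_H)$ with values in separable Hilbert spaces $\mathbb V_L$ and $\mathbb V_H$. The elements of $\mathbb V_H$ are functions on a set $D$, with $\|v\|_\infty\le C\|v\|$. Functions on a fixed grid are an example.

Let $\mu_H$ and $k_H$ be the sample mean and covariance of the $u_H^m$. Given noiseless observations $\mathbf y$ at $x^{(1)},\dots,x^{(N)}$, PhIK returns

$$
\hat y_H(x)=\mu_H(x)+\mathbf k(x)^\top\mathbf C^{-1}(\mathbf y-\boldsymbol\mu),\qquad
\hat s_H^2(x)=k_H(x,x)-\mathbf k(x)^\top\mathbf C^{-1}\mathbf k(x).\tag{2.1}
$$

Here $\mathbf C_{ij}=k_H(x^{(i)},x^{(j)})$, $\mathbf k(x)_i=k_H(x^{(i)},x)$ and $\boldsymbol\mu_i=\mu_H(x^{(i)})$.

### 2.2 Bifidelity approximation

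A *selection rule* chooses a set $S=\{i_1,\dots,i_n\}$ using the low-fidelity ensemble and, possibly, independent randomness. It may know the law of $(u_L,u_H)$, and its computational cost is unrestricted. The *greedy rule* used in [5], which is pivoted Cholesky, repeatedly takes the sample farthest from the span of those already taken. We break ties by index.

Let $U=U_S:\mathbb R^n\to\mathbb V_L$ have columns $u_L^{i_j}$, and let $U^+$ be its pseudoinverse. The lifted ensemble is

$$
c^m=U^+u_L^m,\qquad u_B^m=\sum_{j=1}^n c_j^m u_H^{i_j}.\tag{2.2}
$$

BiPhIK uses its sample mean $\mu_B$ and covariance $k_B$ in (2.1), and returns $\hat y_B$ and $\hat s_B^2$.

To compare the methods, we take $\mathbf y$ from a fresh realization of $u_H$ and set

$$
\mathcal E_B(x)=\mathbb E\big[(u_H(x)-\hat y_B(x))^2\mid\text{ensembles},\,S\big].
$$

We define $\mathcal E_H$ in the same way.

### 2.3 CoKriging model

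We make three assumptions throughout.

**(A1)** The low-fidelity field is

$$
u_L=\mu_L+\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\phi_j,
$$

with orthonormal $\phi_j$, independent standard normal $\xi_j$, and $\lambda_1\ge\lambda_2\ge\dots>0$. Either $j^a\lambda_j$ has a finite positive limit for some $a>1$, or $\lambda_{\lceil tj\rceil}/\lambda_j\to0$ for every $t>1$. We write $a=\infty$ in the second case.

**(A2)** The high-fidelity field is $u_H=Tu_L+u_d$. The operator $T$ is bounded and linear. The discrepancy $u_d$ is centered and independent of $u_L$, with $\mathbb E\|u_d\|^4<\infty$.

**(A3)** The model and the observation locations are fixed, while $n\to\infty$ and $n/M\to p\in[0,1)$.

The choice $T=\rho I$ gives the autoregressive model of [2] with centered discrepancy. Let $k_T$ and $k_d$ be the covariances of $Tu_L$ and $u_d$. Then $u_H$ has mean $\mu=T\mu_L$ and covariance $k=k_T+k_d$. Define

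$$
\theta=p+(1-p)(a-1).\tag{2.3}
$$

Note that $\theta>1$ exactly when $a>2$. All limits of random quantities are in probability.

### 2.4 Error estimate

The first theorem is a lower bound for all selection rules.

**Theorem 2.1.** *Let $2<a\le\infty$ and $\log M=o(n)$. Fix a finite $\theta_0\in(1,\theta]$ and any $\epsilon>0$. There is a Gaussian model satisfying (A2) on $D=\{x_1,x_2,x_3,x_4\}$, with $k_d(x,x)\le\epsilon^2k(x,x)$ on $D$, for which the following holds. If $x_1$ and $x_2$ are observed, then every selection rule gives*

$$
\frac{\mathcal E_B(x_3)}{\mathcal E_H(x_3)}\ge\frac{(1+\theta_0)^2}{4\theta_0}-o_P(1),\qquad
\frac{\hat s_B^2(x_4)}{\hat s_H^2(x_4)}\ge\theta_0-o_P(1).\tag{2.4}
$$

For finite $a$ we may take $\theta_0=\theta$. For $a=\infty$, both lower bounds can be made arbitrarily large. The next two theorems show that the greedy rule matches (2.4) when $a$ is finite.

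**Theorem 2.2.** *Let $1<a<\infty$ and $\log M\le n^\kappa$, where $\kappa=1/(2(a+2)^3)$. For the greedy rule and every model satisfying (A2),*

$$
\|\mu_B-\mu\|_\infty\to0,\qquad \|k_B-(k_T+\theta k_d)\|_\infty\to0.\tag{2.5}
$$

**Theorem 2.3.** *In the setting of Theorem 2.2, suppose that the matrix of $k$ at $x^{(1)},\dots,x^{(N)},x^*$ is positive definite. Then both limits below exist, and*

$$
\lim\frac{\mathcal E_B(x^*)}{\mathcal E_H(x^*)}\le\frac{(1+\theta)^2}{4\theta},\qquad
\min(1,\theta)\le\lim\frac{\hat s_B^2(x^*)}{\hat s_H^2(x^*)}\le\max(1,\theta).\tag{2.6}
$$

*Proof.* Given (2.5), this is the classical argument for projection in a wrong inner product [12]. Let $\mathbf K$ and $\mathbf K_\theta$ be the matrices of $k$ and $k_T+\theta k_d$ at the $N+1$ points. Then

$$
\min(1,\theta)\mathbf K\preceq\mathbf K_\theta\preceq\max(1,\theta)\mathbf K.
$$

By (2.5) and the law of large numbers, BiPhIK and PhIK converge to Kriging with the correct mean and with covariances $\mathbf K_\theta$ and $\mathbf K$, respectively.

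Let $e$ be the last coordinate vector. The posterior variance for $\mathbf K_\theta$ is the minimum of $g^\top\mathbf K_\theta g$ subject to $g^\top e=1$. This gives the second assertion. The minimizer is $g=\mathbf K_\theta^{-1}e/(e^\top\mathbf K_\theta^{-1}e)$, and the true mean squared error is $g^\top\mathbf Kg$. With $v=\mathbf K_\theta^{-1/2}e$ and $A=\mathbf K_\theta^{-1/2}\mathbf K\mathbf K_\theta^{-1/2}$, the first limit equals

$$
(v^\top Av)(v^\top A^{-1}v)/\|v\|^4.
$$

The spectrum of $A$ lies between $1$ and $1/\theta$, so the Kantorovich inequality bounds this by $(1+\theta)^2/(4\theta)$. ∎

For $p=0$, the constant is $a^2/(4(a-1))$.

We can restate these results for the differences studied in [5]. PhIK converges to the best affine predictor, whose error is orthogonal to every affine function of $\mathbf y$. Hence (2.6) gives

$$
\big(\mathbb E_{\mathbf y}|\hat y_B(x^*)-\hat y_H(x^*)|^2\big)^{1/2}\le\Big(\frac{|\theta-1|}{2\sqrt\theta}+o_P(1)\Big)\hat s_H(x^*),
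$$

$$
|\hat s_B^2(x^*)-\hat s_H^2(x^*)|\le\big(|\theta-1|+o_P(1)\big)\,\hat s_H^2(x^*).
$$

The constants contain neither pathwise errors nor inverse covariance matrices, although the speed of convergence depends on the model. For $a>2$, Theorem 2.1 shows that no selection rule improves either constant, even on models with arbitrarily small discrepancy.

The last theorem gives two ways around the lower bound. One changes the coefficients in (2.2), and the other enlarges the pool.

**Theorem 2.4.** *Let $2<a<\infty$. In each of the following cases, $\mu_B\to\mu$ and $k_B\to k$ uniformly for every model satisfying (A2).*

*(a) We have $\log M\le n^\kappa$, the rule is greedy, and $c^m$ is replaced by $c_\alpha^m=(U^*U+\alpha I)^{-1}U^*u_L^m$, where $\alpha>0$ solves*

$$
\frac1M\sum_{m=1}^M\|c_\alpha^m\|^2=1.\tag{2.7}
$$

*This equation has a unique solution with probability tending to one.*

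*(b) We have $\mu_L=0$ and $(\log M)/n\to\infty$, the lifting is (2.2), and the rule is a suitable randomized one that depends only on the law of $u_L$.*

Ridge penalties have been used in lifting before, for example in [7]. The point of (a) is the calibration (2.7), which needs no high-fidelity data. Part (b) shows that $\log M\asymp n$ is the scale at which Theorem 2.1 ceases to hold. Theorems 2.1, 2.2 and 2.4 are proved in Appendix B.

## 3 Examples

We give three analytical examples. Each uses the greedy rule with $M=n^2$, so that $\theta=a-1$.

### 3.1 Periodic fields

Let $u_L$ be a Matérn field on the $d$-dimensional torus, with Fourier variances $(1+|q|^2)^{-\nu-d/2}$ for $q\in\mathbb Z^d$, and let $\mathbb V_L=L^2$. Counting lattice points gives $a=1+2\nu/d$, so $\theta=2\nu/d$. For $d=1$ and $\nu=5/2$, lifting multiplies the discrepancy covariance by $5$, and the worst-case error ratio is $9/5$.

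A periodized Gaussian covariance has $a=\infty$, so its worst-case ratio is unbounded. Smoothness makes the low-fidelity ensemble easier to approximate, but it increases the amplification of the discrepancy.

### 3.2 Heat transfer

Let $u_L$ solve $-u''=f$ on $(0,\pi)$ with zero boundary values and white noise $f$. Then

$$
u_L=\sum_j j^{-2}\xi_j\sqrt{2/\pi}\,\sin jx.
$$

The high-fidelity model adds an independent centered Gaussian source in $L^2$ and reports cell averages on a fixed grid.

If the Gramian $U^*U$ uses the $L^2$ inner product, then $a=4$ and $k_B\to k_T+3k_d$. If it uses the energy inner product, then $a=2$ and $k_B\to k$. For these two simulators, the choice of inner product decides whether the lifted covariance is consistent.

### 3.3 Decoupled simulations

Let $T=0$ and $a<\infty$. For $m\notin S$, the fields $u_H^m$ and $u_B^m$ are independent, so their mean squared distance is at least $\mathbb E\|u_H\|^2$. Nevertheless, $k_B\to\theta k$, and scaling a covariance does not change the Kriging weights. The BiPhIK mean is therefore asymptotically correct, while its variance is multiplied by $\theta$.

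This is a rigorous instance of accurate prediction from inaccurate paths. The Kuramoto–Sivashinsky experiment in [5] is qualitatively similar: the pathwise error is $89.8$, yet BiPhIK and PhIK have relative errors $0.1439$ and $0.1145$. That experiment does not satisfy our assumptions, so the comparison only suggests a mechanism.

## 4 Conclusion

Under (A1)–(A3), with $2<a<\infty$ and $\log M\le n^\kappa$, the smallest asymptotic worst-case error ratio of BiPhIK to PhIK is $(1+\theta)^2/(4\theta)$. The greedy rule already achieves it. The loss comes from the lifting coefficients, and their calibration removes it.

The results are asymptotic, and they require infinitely many Gaussian low-fidelity modes and an independent discrepancy. We have not treated rules that inspect high-fidelity outputs, or the CoKriging variant CoBiPhIK of [5]. It also remains open whether Theorem 2.2 extends to the full range $\log M=o(n)$.

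## Appendix A. Notation and standard estimates

We write $\ell=\log M$, and "w.h.p." for "with probability tending to one." Constants $c,C$ may depend on the model and on $p$. Scaling $u_L$ does not change (2.2), so for finite $a$ we assume $j^a\lambda_j\to1$.

For a fixed set $S$ of size $n$,

$$
U=\mu_L\mathbf 1^\top+\sum_j\sqrt{\lambda_j}\,\phi_jz_j^\top,
$$

where the $z_j$ are independent $\mathcal N(0,I_n)$ vectors. Almost surely, $U$ is injective. Put

$$
G=U^*U,\qquad P=UU^+,\qquad \Sigma=\sum_j\lambda_j\phi_j\phi_j^*,\qquad W_S=U^+\Sigma(U^+)^*.
$$

Thus $W_S$ is the covariance of the coefficients of a fresh sample. We denote the sample covariance of $c^1,\dots,c^M$ by $\widehat W_S$. The operator $\Sigma_{>K}$ keeps the terms $j>K$ of $\Sigma$. For $A\succeq0$, the matrix $\min(A,h)$ is obtained by capping the eigenvalues at $h$. Singular values $\sigma_j$ are listed in decreasing order.

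We use the following facts.

**(G1)** An $L$-Lipschitz function of independent standard normals differs from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$, and has variance at most $L^2$ [13]. Hence a Gaussian vector $X$ with any mean and covariance norm at most $\tau$ satisfies, with the same failure probability,

$$
\big|\|X\|-(\mathbb E\|X\|^2)^{1/2}\big|\le\sqrt\tau(1+t).
$$

**(G2)** For $m\ge n$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [14].

**(G3)** Every Gaussian vector satisfies $\mathbb P(\|X\|^2<h\,\mathbb E\|X\|^2)\le\sqrt{eh}$. Indeed, diagonalizing the covariance gives $\mathbb Ee^{-t\|X\|^2}\le(1+2t\,\mathbb E\|X\|^2)^{-1/2}$. Apply Markov's inequality with $t=1/(2h\,\mathbb E\|X\|^2)$.

**(G4)** Suppose that for each $S$, conditionally on $U_S$, the matrix $X_S$ has $m\le M$ independent $\mathcal N(0,A_S)$ columns in $\mathbb R^n$. Then w.h.p., for all $S$,

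$$
\big|\|X_S\|_F-\sqrt{m\operatorname{tr}A_S}\big|\le3\sqrt{M\|A_S\|},\qquad \|X_S\|\le4\sqrt{M\|A_S\|}.
$$

This follows from (G1) and (G2) with $t=2\sqrt M$ and a union bound over at most $2^M$ sets.

**(R)** Suppose a compact subset of a Hilbert space lies in the ball of radius $A$ about the origin, and its Kolmogorov widths are at most $Aj^{-b}$ for all $j\ge1$, where $b>0$. Then its maximal residual after $j$ greedy steps is at most $C_bAj^{-b}$ [15, Theorem 3.1].

There are at most $e^{n\ell}$ sets of size $n$. Taking $t=2\sqrt{n\ell}$ therefore makes (G1) and (G2) hold w.h.p. for all of them at once.

## Appendix B. Proofs of Theorems 2.1, 2.2 and 2.4

We need five lemmas. The first is the known calculation for independent inputs (see [8–10]), which we prove in the form needed here.

**Lemma B.1.** *Let $a<\infty$ and $\mu_L=0$, and fix $S$ in advance. Then w.h.p. $G\succeq cn^{1-a}I$. For any deterministic $K=o(n)$,*

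$$
\sum_{j>K}\lambda_j\|U^+\phi_j\|^2\to a-1.
$$

*Moreover, $\|(I-P)\phi_j\|\to0$ for each fixed $j$.*

*Proof.* Set $G_j=G-\lambda_jz_jz_j^\top$, $q_j=z_j^\top G_j^{-1}z_j$ and $q_j'=z_j^\top G_j^{-2}z_j$. The Sherman–Morrison formula gives

$$
\|U^+\phi_j\|^2=\frac{\lambda_jq_j'}{(1+\lambda_jq_j)^2},\qquad
\|(I-P)\phi_j\|^2=\frac1{1+\lambda_jq_j}.\tag{B.1}
$$

Apply (G2) to the blocks $z_1,\dots,z_{4n}$ and $z_{4n+1},\dots,z_{8n}$. Every $j$ misses one block, so w.h.p. $G\succeq G_j\succeq\beta I$ for all $j$, with $\beta=cn^{1-a}$.

The matrix $\sum_{j>n/2}\lambda_jz_jz_j^\top$ has trace at most $Cn^{2-a}$ w.h.p., and differs from $G$ by rank at most $n/2$. Thus at least $n/4$ eigenvalues of $G$ are at most $C\beta$. It follows that

$$
g_r:=\operatorname{tr}G^{-r}\asymp n\beta^{-r},\qquad r=1,2.
$$

Interlacing gives $|\operatorname{tr}G_j^{-r}-g_r|\le\beta^{-r}$. Apply (G1) to $G_j^{-r/2}z_j$, conditionally on $G_j$, with $t=2\sqrt{\log(nj)}$. A union bound shows that w.h.p. $q_j\sim g_1$ and $q_j'\sim g_2$ uniformly for $j\le n^2$, and $q_j'\le Cg_2\log j$ for $j>n^2$. The indices $j>n^2$ therefore contribute $o(g_1)$ to $\sum_j\|U^+\phi_j\|^2=g_1$. They contribute $o(1)$ to the sum in the lemma.

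Put $x_j=\lambda_jg_1$ and $J=g_1^{1/a}\asymp n$. By (B.1) and convergence of Riemann sums,

$$
g_1\sim\frac{g_2}{g_1}\sum_{j\le n^2}\frac{x_j}{(1+x_j)^2}\sim\frac{g_2J}{g_1}\int_0^\infty\frac{y^a\,dy}{(1+y^a)^2},
$$

$$
\sum_{K<j\le n^2}\lambda_j\|U^+\phi_j\|^2\sim\frac{g_2J}{g_1^2}\int_0^\infty\frac{dy}{(1+y^a)^2}.
$$

The derivative of $y/(1+y^a)$ is $(1-(a-1)y^a)/(1+y^a)^2$, and it integrates to zero. So the second integral is $a-1$ times the first, which proves the limit. The last assertion follows from (B.1), since $q_j\to\infty$. ∎

The next lemma transfers a regularized form of this limit to all subsets.

**Lemma B.2.** *Let $a<\infty$, and let $\omega\to\infty$ satisfy $\omega^{(a+1)(a+2)}\ell=o(n)$. Put*

$$
K=\lfloor n/\omega\rfloor,\qquad \alpha=n^{1-a}/\omega,\qquad F(U)=(U^*U+\alpha I)^{-1}U^*\Sigma_{>K}^{1/2}.
$$

*Then $\|F(U)\|^2\le h_n:=C\omega^{a+1}/n\to0$ for every $U$, and*

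$$
\max_{|S|=n}\big|\|F(U_S)\|_F^2-(a-1)\big|\to0.
$$

*Proof.* The operator $\Phi(U)=(U^*U+\alpha I)^{-1}U^*$ has norm at most $1/(2\sqrt\alpha)$. This gives the first claim. We also have

$$
\Phi(U)-\Phi(V)=(U^*U+\alpha I)^{-1}\big[\alpha(U-V)^*-U^*(U-V)V^*\big](VV^*+\alpha I)^{-1}.
$$

So this difference has rank at most $2\operatorname{rank}(U-V)$, and Frobenius norm at most $2\|U-V\|_F/\alpha$.

Let $K'=\lfloor n/\omega^{a+2}\rfloor$ and $V_S=\sum_{j>K'}\sqrt{\lambda_j}\phi_jz_j^\top$. Since $U_S-V_S$ has rank at most $K'+1$,

$$
\|F(U_S)-F(V_S)\|_F^2\le8(K'+1)h_n\to0
$$

deterministically. As a function of the $z_j$, the quantity $\|F(V_S)\|_F$ has squared Lipschitz constant at most

$$
4\lambda_{K+1}\lambda_{K'+1}/\alpha^2\le C\omega^{(a+1)(a+2)}/n^2.
$$

By (G1) with $t=2\sqrt{n\ell}$, all the numbers $\|F(U_S)\|_F$ are w.h.p. within $o(1)$ of $\mathbb E\|F(V_S)\|_F$.

This expectation depends on neither $S$ nor $\mu_L$. To find its limit, fix $S$ and take $\mu_L=0$. We have

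$$
F(U)=G(G+\alpha I)^{-1}U^+\Sigma_{>K}^{1/2}.\tag{B.2}
$$

By Lemma B.1, $\|G(G+\alpha I)^{-1}-I\|\to0$ and $\|U^+\Sigma_{>K}^{1/2}\|_F^2\to a-1$. Hence the expectation tends to $\sqrt{a-1}$. ∎

**Lemma B.3.** *Let $1<a\le\infty$ and $\ell=o(n)$. For every $h>0$ and every finite $\theta_0\le\theta$,*

$$
\min_{|S|=n}\operatorname{tr}\min(\widehat W_S,h)\ge\theta_0-o_P(1).
$$

*Proof.* We first show that for each $0<b<a-1$ there is a sequence $h_n\to0$ such that, w.h.p.,

$$
\operatorname{tr}\min(W_S,h_n)\ge b\quad\text{for all }S.\tag{B.3}
$$

*Finite $a$.* Choose $\omega\to\infty$ slowly enough for Lemma B.2. By (B.2), $\sigma_j(F(U_S))^2\le\min(\sigma_j(W_S),h_n)$. Summing over $j$ gives (B.3).

*Infinite $a$.* Fix $0<\delta<1/10$, and put $r=\lceil\delta n\rceil$ and $K=n+r$. Let $Z$ be the square matrix with rows $z_1^\top,\dots,z_n^\top$. The empirical distribution of the singular values of $Z/\sqrt n$ converges to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$ [16]. This convergence is uniform in $S$. Indeed, the integral of a bounded 1-Lipschitz test function against the empirical distribution is a $(1/n)$-Lipschitz function of $Z$, so (G1) applies.

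The density lies between $0.55$ and $0.64$ on $[0,1]$. Hence w.h.p., for every $S$, the matrix $Z$ has at least $5r$ singular values below $10\delta\sqrt n$, and at most $r-1$ below $\delta\sqrt n$. Since $\|Uw\|\ge\sqrt{\lambda_n}\|Zw\|$ for $w\perp\mathbf 1$, we obtain

$$
\sigma_{r+1}(U^+)\le(\delta\sqrt{n\lambda_n})^{-1}.
$$

Let $Y=\sum_{j>K}\sqrt{\lambda_j}\phi_jz_j^\top$. Eventually $\lambda_{2j}\le\lambda_j/4$, so $\sum_{j>K}\lambda_j\le2K\lambda_K$. By (G1), w.h.p. $\|Y\|_F\le Cn\sqrt{\lambda_K}$ for all $S$. Therefore, for large $n$,

$$
\sigma_{2r+1}(U^+Y)\le\sigma_{r+1}(U^+)\,\sigma_{r+1}(Y)\le C\delta^{-3/2}\sqrt{\lambda_K/\lambda_n}\le\tfrac12.
$$

By counting dimensions, there is a subspace of dimension at least $5r-2r-r-1\ge r$ on which

$$
\|Zw\|\le10\delta\sqrt n\,\|w\|,\quad \|U^+Yw\|\le\tfrac12\|w\|,\quad z_j^\top w=0\ \ (n<j\le K),\quad \mathbf 1^\top w=0.
$$

Let $A$ have columns $\sqrt{\lambda_j}U^+\phi_j$, $j\le n$. On this subspace $w=U^+Uw=AZw+U^+Yw$, and so

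$$
\|AZw\|\ge\tfrac12\|w\|\ge\|Zw\|/(20\delta\sqrt n).
$$

In particular $Z$ is injective there. Thus $W_S\succeq AA^\top$ has $r$ eigenvalues of size at least $h_n:=1/(400\delta^2n)$. Their capped sum is at least $1/(400\delta)$, and small $\delta$ gives (B.3).

*The sample covariance.* The coefficient vectors of the selected samples are the $n$ coordinate vectors. For fixed $S$, given $U_S$, the others are independent Gaussians with a common mean and covariance $W_S$. Centering the two groups separately gives

$$
(M-1)\widehat W_S\succeq I-\tfrac1n\mathbf 1\mathbf 1^\top+XX^\top,
$$

where $X$ has $M-n-1$ independent $\mathcal N(0,W_S)$ columns.

Let $Q$ be the contraction $(\min(W_S,h_n)W_S^{-1})^{1/2}$. By (G4) and (B.3), w.h.p. and uniformly in $S$,

$$
\|QX\|^2=o(M),\qquad \|QX\|_F^2\ge(M-n)b-o(M).
$$

For $j<n$, interlacing gives $(M-1)\sigma_j(\widehat W_S)\ge1+\sigma_{j+1}(QX)^2$. Each of these lower bounds is $o(M)$, and their sum is at least $n+(M-n)b-o(M)$. Hence

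$$
\operatorname{tr}\min(\widehat W_S,h)\ge p+(1-p)b-o(1).
$$

Now let $b\uparrow a-1$. ∎

Lemma B.2 gives no control of the mean or the leading modes. For the upper bound, we show that the greedy rule makes their contribution negligible.

**Lemma B.4.** *Under the hypotheses of Theorem 2.2, the greedy set satisfies*

$$
\operatorname{tr}W_S\to a-1,\qquad \|W_S\|\to0,\qquad \|U^+\mu_L\|\to0,\qquad \max_m\|(I-P)u_L^m\|\to0.
$$

*Proof.* Take $\omega=\ell^{2a+1}$. Since $(2a+1)(a+1)(a+2)+1<1/\kappa$, Lemma B.2 applies. We use its $K$ and $\alpha$.

*Step 1: a bound for every subset.* Let $L=\lceil100n\ell\rceil$. Let $\Pi$ be the orthogonal projector onto

$$
\operatorname{span}(\phi_{n+1},\dots,\phi_{n+L+1})\cap\mu_L^\perp.
$$

This space has dimension at least $L$. On it, $\Pi u_L$ is centered with covariance at least $\lambda_{n+L+1}I$. By (G2), w.h.p., for all $S$ and $w$,

$$
\|\Pi U_Sw\|^2\ge\beta\|w\|^2,\qquad \beta:=c(n\ell)^{1-a}.
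$$

In particular, $G\succeq\beta I$. If $\Pi v=0$, then $\Pi UU^+v=-\Pi(I-P)v$. Hence

$$
\|U^+v\|^2\le\beta^{-1}\|(I-P)v\|^2\quad\text{for }v\in\{\mu_L,\phi_1,\dots,\phi_n\}.\tag{B.4}
$$

*Step 2: the residuals.* By (G1) with $t=2\sqrt{\log(Mj)}$, w.h.p., for all $m$ and $j$,

$$
\operatorname{dist}\big(u_L^m,\operatorname{span}(\mu_L,\phi_1,\dots,\phi_{j-1})\big)^2\le C\ell j^{1-a},\qquad \|u_L^m\|^2\le C\ell.
$$

Let $P_i$ be the projector after $i$ greedy steps, and put $r_i^m=(I-P_i)u_L^m$. By (R),

$$
\|r_i^m\|^2\le\rho:=C\ell n^{1-a}\quad\text{for all }m\text{ and }i\ge\lfloor n/2\rfloor.\tag{B.5}
$$

For the last assertion of the lemma, we use the sharper form of the same estimate: the squared distance above is at most $C(j^{1-a}+\ell j^{-a})$. Since $j\ge1$, this is also at most $C\ell j^{1-a}$, which proves the assertion whenever $\kappa<a-1$. To cover every $a>1$, set $j=\lceil n/2\rceil$ and $d_n=C(n^{1-a}+\ell n^{-a})$. The eigenvalues of $G$ after the first $j$ have sum at most $nd_n$. More generally, those after the first $i$ have sum at most $Cn(i^{1-a}+\ell i^{-a})$, so

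$$
\sigma_i(G)\le Cn\,i^{-a}(1+\ell/i),\qquad 1\le i\le n.
$$

The determinant of $G$ is the product of the squared greedy residuals, which are nonincreasing. Using $\ell\le n$ and $n!\ge(n/e)^n$, we obtain

$$
\max_m\|r_n^m\|^2\le(\det G)^{1/n}\le Cn^{1-a}\to0.
$$

*Step 3: the unselected samples.* Put

$$
\Sigma'=\Sigma+\mu_L\mu_L^*,\qquad R_i=(I-P_i)\Sigma'(I-P_i),\qquad \tau=\rho\sqrt\omega/n.
$$

Let $E_i$ be the spectral projector of $R_i$ for eigenvalues above $\tau$. We claim that w.h.p., for all $i\le n$,

$$
\max_m\|r_i^m\|^2\ge c\operatorname{tr}R_i,\qquad \max_m\|E_ir_i^m\|^2\ge c\operatorname{tr}(E_iR_i),\tag{B.6}
$$

and that every $m$ not selected in the first $i$ steps satisfies

$$
\Big|\|(I-E_i)r_i^m\|-\sqrt{\operatorname{tr}((I-E_i)R_i)}\Big|\le C\sqrt{\tau\ell}.\tag{B.7}
$$

For (B.6), replace the greedy indices by any fixed set of at most $n$ indices, and condition on those samples. The other residuals are independent Gaussians with second-moment operator $R_i$. By (G3), each inequality fails with probability at most $(ec)^{(M-n)/2}$. Since $p<1$, a small enough $c$ permits a union bound over all $2^M$ sets.

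For (B.7), run the greedy rule on the pool with sample $m$ removed. Its projectors are independent of $u_L^m$, and they agree with the actual projectors as long as $m$ has not been selected. The Gaussian vector in question has covariance norm at most $\tau$. Apply (G1) with $t=3\sqrt\ell$, and take a union bound over $i$ and $m$.

*Step 4: the leading modes.* Let $\lfloor n/2\rfloor\le i<n$, and let $r$ be the residual selected next. By (B.5) and (B.7), the values $\|(I-E_i)r_i^m\|^2$ of any two unselected samples differ by at most $C\sqrt{\tau\ell\rho}$. Since $r$ has the largest norm, (B.6) gives

$$
\|E_ir\|^2\ge c\operatorname{tr}(E_iR_i)-C\sqrt{\tau\ell\rho}.
$$

Selecting $r$ reduces the trace by

$$
\operatorname{tr}R_i-\operatorname{tr}R_{i+1}=\frac{\langle r,R_ir\rangle}{\|r\|^2}\ge\frac{\tau\|E_ir\|^2}{\rho}.
$$

By (B.5) and (B.6), these reductions sum to at most $C\rho$. So for some $i$ in this range, $\|E_ir\|^2\le C\rho^2/(n\tau)$. For that $i$,

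$$
\operatorname{tr}(E_iR_i)\le C\Big(\frac{\rho^2}{n\tau}+\sqrt{\tau\ell\rho}\Big)\le\frac{C\rho}{\sqrt\omega},
$$

where we used $\omega^{3/2}\ell\le n$.

The operator $H=\Sigma'-\Sigma_{>K}$ satisfies $0\preceq H\preceq\Sigma'$ and has rank at most $K+1$. Thus $\operatorname{tr}((I-P_i)H)$ is at most the sum of the $K+1$ largest eigenvalues of $R_i$. Since $P\succeq P_i$,

$$
\operatorname{tr}((I-P)H)\le(K+1)\tau+\operatorname{tr}(E_iR_i)\le C\rho/\sqrt\omega.
$$

By (B.4),

$$
\|U^+\mu_L\|^2+\sum_{j\le K}\lambda_j\|U^+\phi_j\|^2\le\frac{C\rho}{\beta\sqrt\omega}\le C\ell^{-1/2}\to0.\tag{B.8}
$$

*Step 5: the remaining modes.* We have $\alpha/\beta\le C\ell^{a-1}/\omega\to0$. Hence (B.2) and Lemma B.2 give

$$
\|U^+\Sigma_{>K}^{1/2}\|_F^2\to a-1,\qquad \|U^+\Sigma_{>K}^{1/2}\|\to0.
$$

Together with (B.8), this proves the lemma. ∎

**Lemma B.5.** *Let $S$ and arbitrary coefficient vectors $c^m$ depend only on the low-fidelity ensemble and independent randomness. Put $B=M^{-1}\sum_mc^m(c^m)^\top$. Suppose that, for a finite constant $b$,*

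$$
\frac1M\sum_m\|u_L^m-Uc^m\|^2\to0,\qquad \operatorname{tr}B\to b,\qquad \|B\|\to0.\tag{B.9}
$$

*Then $\mu_B\to\mu$ and $k_B\to k_T+bk_d$ uniformly.*

*Proof.* Condition on the low-fidelity ensemble and the auxiliary randomness. The selected discrepancies $e_j=u_d^{i_j}$ are then independent copies of $u_d$. Write

$$
u_B^m=v^m+w^m,\qquad v^m=TUc^m,\qquad w^m=\sum_jc_j^me_j.
$$

By (B.9) and the law of large numbers, the sample mean and covariance of the $v^m$ converge to $\mu$ and $k_T$, in the Hilbert and Hilbert–Schmidt norms. For the other terms, conditional independence gives

$$
\mathbb E\Big\|\frac1M\sum_mw^m\Big\|^2\le\|B\|\,\mathbb E\|u_d\|^2,
$$

$$
\mathbb E\Big\|\frac1M\sum_mv^m\otimes w^m\Big\|_F^2\le\|B\|\Big(\frac1M\sum_m\|v^m\|^2\Big)\mathbb E\|u_d\|^2,
$$

$$
\mathbb E\Big\|\frac1M\sum_mw^m\otimes w^m-(\operatorname{tr}B)k_d\Big\|_F^2\le2\|B\|_F^2\,\mathbb E\|u_d\|^4.
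$$

The last line uses $M^{-1}\sum_mw^m\otimes w^m=\sum_{i,j}B_{ij}\,e_i\otimes e_j$. Since $\|B\|_F^2\le\|B\|\operatorname{tr}B$, all three bounds tend to zero. Uniformly bounded point evaluation on $\mathbb V_H$ turns norm convergence into uniform convergence. ∎

We now prove the theorems.

**Proof of Theorem 2.1.** Put $\xi=\langle\phi_1,u_L\rangle/\sqrt{\lambda_1}$ and $\eta=\langle\phi_2,u_L\rangle/\sqrt{\lambda_2}$. Let $\zeta,\zeta'$ be standard normals, independent of each other and of $u_L$. Set $v=\xi+\zeta/\sqrt{\theta_0}$ and define

$$
u_H(x_1)=\eta,\qquad u_H(x_2)=\eta+\epsilon v,\qquad u_H(x_3)=\xi,\qquad u_H(x_4)=\eta+\epsilon\zeta'.
$$

This model satisfies (A2) and the stated bound on $k_d$. Observing $x_1$ and $x_2$ is equivalent to observing $\eta$ and $v$. Therefore

$$
\mathcal E_H(x_3)\to\frac1{1+\theta_0},\qquad \hat s_H^2(x_4)\to\epsilon^2.\tag{B.10}
$$

Fix a selection rule. Let $\mathcal C$ have rows $(c^m-\bar c)^\top/\sqrt{M-1}$, so that $\mathcal C^\top\mathcal C=\widehat W_S$. For a scalar variable $f$ with selected values $f_S\in\mathbb R^n$, write $\tilde f=\mathcal Cf_S$. Lifted sample covariances are inner products of these vectors.

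The lifted values of $\xi$ are $\langle P\phi_1,u_L^m\rangle/\sqrt{\lambda_1}$. The sample covariance of $u_L$ converges in norm to $\Sigma$, whose norm is $\lambda_1$. Since $\|P\phi_1\|\le1$,

$$
\|\tilde\xi\|\le1+o_P(1).\tag{B.11}
$$

Next, let $\Pi$ be an orthogonal projector of codimension at most two, determined by the low-fidelity ensemble, $S$ and $\zeta'_S$. Given these variables, $\zeta_S$ is standard normal. With $A=\min(\mathcal C^\top\Pi\mathcal C,h)$, we have $\|\Pi\tilde\zeta\|^2\ge\zeta_S^\top A\zeta_S$. By interlacing, this quadratic form has conditional mean

$$
\operatorname{tr}A\ge\operatorname{tr}\min(\widehat W_S,h)-2h.
$$

Its conditional variance is at most $2h\operatorname{tr}A$. Since $h>0$ is arbitrary, Lemma B.3 and Chebyshev's inequality give

$$
\|\Pi\tilde\zeta\|^2\ge\theta_0-o_P(1).\tag{B.12}
$$

The same holds with $\zeta$ and $\zeta'$ exchanged. Hence

$$
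\hat s_B^2(x_4)=\epsilon^2\operatorname{dist}\big(\tilde\zeta',\operatorname{span}(\tilde\eta,\tilde v)\big)^2\ge\epsilon^2(\theta_0-o_P(1)).
$$

With (B.10), this proves the variance bound.

For the mean, write $\hat y_B(x_3)=b_0+b_1\eta+bv$. The pair $(b_1,b)$ minimizes $\|\tilde\xi-b_1\tilde\eta-b\tilde v\|$. Let $f$ and $g$ be the components of $\tilde\xi$ and $\tilde v$ orthogonal to $\tilde\eta$. Split $g=g_\parallel+g_\perp$ into parts parallel and orthogonal to $f$. Then $g_\perp=\Pi\tilde\zeta/\sqrt{\theta_0}$, where $\Pi$ projects onto $\{\tilde\eta,\tilde\xi\}^\perp$. By (B.11) and (B.12),

$$
b=\frac{\langle f,g\rangle}{\|g\|^2}\le\frac{\|f\|\,\|g_\parallel\|}{\|g_\parallel\|^2+\|g_\perp\|^2}\le\frac{\|f\|}{2\|g_\perp\|}\le\frac12+o_P(1).
$$

The fresh variables $\xi,\eta,\zeta$ are independent with unit variance, so

$$
\mathcal E_B(x_3)\ge(1-b)^2+b^2/\theta_0.
$$

This function decreases up to $b=\theta_0/(1+\theta_0)>1/2$. Therefore $\mathcal E_B(x_3)\ge(1+\theta_0)/(4\theta_0)-o_P(1)$, and (B.10) completes the proof. ∎

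**Proof of Theorem 2.2.** For each fixed $S$, the matrix of unselected coefficient vectors is $Y=U^+\mu_L\mathbf 1^\top+X$. Given $U_S$, the matrix $X$ has $M-n$ independent $\mathcal N(0,W_S)$ columns. Also, $MB=I+YY^\top$.

Estimate (G4) holds for all $S$ at once, so it applies to the greedy set. With Lemma B.4, it gives

$$
\operatorname{tr}B\to p+(1-p)(a-1)=\theta,\qquad \|B\|\to0.
$$

Lemma B.4 also gives the first condition in (B.9). The result follows from Lemma B.5. ∎

**Proof of Theorem 2.4.** In both cases we verify (B.9) with $b=1$.

(a) Let $B(\alpha)$ be the matrix $B$ for the coefficients $c_\alpha^m=G(G+\alpha I)^{-1}c^m$. Its trace decreases continuously and strictly from $\operatorname{tr}B(0)$ to zero. Since $\operatorname{tr}B(0)\to\theta>1$, equation (2.7) has a unique solution $\alpha_*$ w.h.p. Moreover, $\|B(\alpha_*)\|\le\|B(0)\|\to0$.

The map $u_L^m\mapsto c_\alpha^m$ has norm at most $1/(2\sqrt\alpha)$. Separating the image of $\operatorname{span}(\mu_L,\phi_1,\dots,\phi_{r-1})$ from its orthogonal complement gives

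$$
\operatorname{tr}B(\alpha)\le r\|B(0)\|+\frac1{4\alpha M}\sum_m\sum_{j\ge r}\lambda_j(\xi_j^m)^2.
$$

For fixed $\alpha>0$, let $n\to\infty$ and then $r\to\infty$. We obtain $\operatorname{tr}B(\alpha)\to0$, and hence $\alpha_*\to0$.

Finally, $c_\alpha^m$ minimizes $\|u_L^m-Uc\|^2+\alpha\|c\|^2$. Comparing it with $c^m$ gives

$$
\frac1M\sum_m\|u_L^m-Uc_{\alpha_*}^m\|^2\le\max_m\|(I-P)u_L^m\|^2+\alpha_*\operatorname{tr}B(0)\to0.
$$

(b) Here $p=0$ and $\theta=a-1>1$. Choose integers $L$ with $L/n\to\infty$ and $L=o(\ell)$. Let $\mathbb Q$ be the law obtained by giving $\xi_1,\dots,\xi_L$ variance $\theta$. Its density $f$ relative to the original law is at most $e^{\theta L}$ on

$$
\mathcal A=\Big\{\sum_{j\le L}\xi_j^2\le2\theta L\Big\},\qquad\text{and}\qquad \mathbb Q(\mathcal A^c)\le e^{-cL}.
$$

Accept each sample with probability $e^{-\theta L}f\mathbf 1_{\mathcal A}$, and select the first $n$ accepted. If too few are accepted, select arbitrarily. Since $Me^{-\theta L}/n\to\infty$, enough are accepted w.h.p. The joint law of the selected samples is within $ne^{-cL}+o(1)$ of $\mathbb Q^{\otimes n}$ in total variation, so we may assume that it equals $\mathbb Q^{\otimes n}$.

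Thus $U$ is obtained from a matrix $U_0$ as in Lemma B.1 by multiplying the first $L$ modes by $\sqrt\theta$. With $G_0=U_0^*U_0$,

$$
G_0\preceq G=\theta G_0-(\theta-1)\sum_{j>L}\lambda_jz_jz_j^\top.
$$

Apply (G2) to the blocks $2^iL<j\le2^{i+1}L$. W.h.p. the last sum has norm at most $CL^{1-a}=o(n^{1-a})$, so $\|\theta G^{-1}G_0-I\|\to0$. For $j\le L$,

$$
U^+\phi_j=\theta^{-1/2}(\theta G^{-1}G_0)U_0^+\phi_j.
$$

For either $U$ or $U_0$, the modes $j>L$ contribute at most $\lambda_L\operatorname{tr}G_0^{-1}\to0$ to the trace of the coefficient covariance. Lemma B.1 therefore gives $\operatorname{tr}W_S\to(a-1)/\theta=1$.

By the same lemma, the modes $j\le K:=\lfloor n/\log n\rfloor$ contribute $o_P(1)$ to this trace. The rest of $W_S$ has norm at most $\lambda_{K+1}\|G^{-1}\|\to0$. As in the proof of Theorem 2.2, it follows that $\operatorname{tr}B\to1$ and $\|B\|\to0$.

It remains to check the projection error. For fixed $j$, the inequality $G\preceq\theta G_0$ still holds when mode $j$ is removed from both matrices. By (B.1), $\|(I-P)\phi_j\|$ is then at most its value for $U_0$, which tends to zero. For each $r$,

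$$
\frac1M\sum_m\|(I-P)u_L^m\|^2\le2\Big(\sum_{j\le r}\|(I-P)\phi_j\|^2\Big)\frac1M\sum_m\|u_L^m\|^2+\frac2M\sum_m\sum_{j>r}\lambda_j(\xi_j^m)^2.
$$

Letting $n\to\infty$ and then $r\to\infty$ gives the first condition in (B.9). ∎

## References

[1] X. Yang, G. Tartakovsky and A. Tartakovsky. Physics-informed Kriging: A physics-informed Gaussian process regression method for data-model convergence. arXiv:1809.03461, 2018.

[2] M. C. Kennedy and A. O'Hagan. Predicting the output from a complex computer code when fast approximations are available. *Biometrika* 87, 2000.

[3] A. Narayan, C. Gittelson and D. Xiu. A stochastic collocation algorithm with multifidelity models. *SIAM J. Sci. Comput.* 36, 2014.

[4] X. Zhu, A. Narayan and D. Xiu. Computational aspects of stochastic collocation with multifidelity models. *SIAM/ASA J. Uncertain. Quantif.* 2, 2014.

[5] X. Yang, X. Zhu and J. Li. When bifidelity meets CoKriging: An efficient physics-informed multifidelity method. arXiv:1812.02919, 2018.

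[6] J. Hampton, H. Fairbanks, A. Narayan and A. Doostan. Parametric/stochastic model reduction: Low-rank representation, non-intrusive bi-fidelity approximation, and convergence analysis. arXiv:1709.03661, 2017.

[7] M. Cutforth, T. Fan, T. Zahtila, A. Doostan and E. Darve. Bi-fidelity interpolative decomposition for multimodal data. arXiv:2509.12243, 2025.

[8] P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA* 117, 2020.

[9] N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. arXiv:2207.06569, 2022.

[10] C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571, 2022.

[11] N. Shoham and H. Avron. Experimental design for overparameterized learning with application to single shot deep active learning. arXiv:2009.12820, 2020.

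[12] W. S. Cleveland. Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. *Ann. Math. Statist.* 42, 1971.

[13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[14] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[15] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43, 2011.

[16] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1, 1967.
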